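# Limits of sufficient dimension reduction for predictors with many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression can be freed from the linearity condition by modeling the predictor as a mixture. We study how fast the number $q$ of mixture components may grow with the sample size $n$. The dimension is fixed, the mixture is normal and unknown, the response is categorical or sliced, and the link is only measurable. The large, well-conditioned components are assumed to carry an inverse regression signal bounded away from zero.

For a central subspace of dimension $d\ge3$, we prove that the minimax error is of order $\min\{1,\,n^{-1/2}+q\log n/n\}$ for all $q$. The same holds for $d=2$ when $q\le n^{1-\epsilon}$. Thus, for $d\ge 2$, uniform $n^{1/2}$-consistency is possible exactly when $q=O(n^{1/2}/\log n)$, although it holds for every $q$ if the mixture is known. For $d=1$ we find the rate up to a factor $\log^2n$.

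The shapes of the clusters also matter. For $d\geq3$, uniform consistency is possible exactly when $q=o(n/\log n)$. If the covariance matrices have bounded condition numbers, it is possible exactly when $q=o(n\log n)$, for every $d$.

## 1. Introduction

Given a response $Y$ and a $p$-dimensional predictor $X$, sufficient dimension reduction (SDR) seeks a matrix $\beta$ such that
$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X .$$
The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|X}$ (Cook, 1998), and $d$ denotes its dimension. Sliced inverse regression (SIR; Li, 1991) estimates it with no smoothness assumption on the link, but needs $E(X\mid\beta^{\mathsf T}X)$ to be linear. Localized methods (Xia et al., 2002) drop linearity and need a smooth link. Ma and Zhu (2012) explain this exchange through double robustness.

Luo and Guo (2023) proposed an intermediate approach, in which $X$ is modeled as a mixture of $q$ components and inverse regression is applied within each. Their components may have different shapes, whereas those of Guan, Xie and Zhu (2017) share one shape up to scale. Their estimator $\mathrm{SIR}_{\mathrm M}$ is $n^{1/2}$-consistent for fixed $q$. They also describe, informally, a path from SIR at $q=1$ to localized estimation at $q=n$. It is left open how far along this path any method can keep the parametric rate, or consistency, without restricting the link.

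The minimax theory of SIR (Lin et al., 2021; Huang, Tian and Lin, 2023) concerns the dimension and the signal strength under the linearity condition, so it does not measure the cost of an unknown mixture. The closest results concern other functionals. Gu et al. (2026) and Gu (2026) show, for partially linear models and treatment effects, that the stochastic error of one well-specified nuisance model need only enter through its square. For treatment effects with a $q$-valued confounder, Zeng et al. (2024) prove a lower bound of order $q/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. Those lower bounds do not apply to SDR, where the link may vary only along the subspace that is being estimated.

In this paper we take $p$ fixed, normal components, an arbitrary measurable link, and a quantitative form of the exhaustiveness of $\mathrm{SIR}_{\mathrm M}$. For $d\ge3$, we show that the minimax risk satisfies
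$$R(n,q)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{q\log n}{n}\Big\}.\tag{1}$$
The same holds for $d=2$ if $q\le n^{1-\epsilon}$. The lower bound is our main contribution. We construct a random mixture of thin clusters, each holding about $\log n$ observations, together with a link that is correlated with them. A sample from this law is nearly indistinguishable from a sample with two components, a smooth link, and a rotated central subspace. The thinness is essential: for $d\ge3$, clusters of bounded eccentricity can be more numerous by a factor of order $\log^2n$ before consistency is lost.

Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds in (1). Section 5 treats clusters of bounded eccentricity, and Section 6 lists what remains open. One technical estimate is proved in the Appendix.

## 2. Preliminaries on the model

Fix integers $1\le d<p$ and $H\ge d+1$, and a constant $K\ge K_0$, where $K_0$ depends only on $d$ and is given in Section 4. The positive constants $c,C$ depend only on $(p,d,H,K)$ unless stated otherwise, and $n\ge2$. We write $\phi$ for the standard normal density in any dimension, and $\phi_s$ for the density of $N(0,sI)$.

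The response takes values in $\{1,\dots,H\}$, for instance after slicing at fixed points. Let $\vec Y$ be the row vector of its indicators, and put $p(y\mid x)=\mathrm{prob}(Y=y\mid X=x)$. Let $\mathcal P(q)$ be the set of laws of $(X,Y)$ that have a representation satisfying the following conditions.

**(C1)** $X$ has density $f=\sum_{i=1}^q\pi_iN_i$, where $\pi_i\ge0$ and $N_i$ is the density of $N(\mu_i,\Sigma_i)$ with $\Sigma_i$ positive definite.

**(C2)** $p(y\mid x)$ is a measurable function of $\beta^{\mathsf T}x$ for some $\beta\in\mathbb R^{p\times d}$.

**(C3)** Call component $i$ *regular* if $\pi_i\ge1/K$, $|\mu_i|\le K$, and the eigenvalues of $\Sigma_i$ lie in $[1/K,K]$. With $\pi_i(x)=\pi_iN_i(x)/f(x)$, the matrix
$$\Omega=\big(\Sigma_i^{-1}E\{(X-\mu_i)\pi_i(X)\vec Y\}\big)_{i\text{ regular}}$$
has $d$th singular value at least $1/K$.

The matrix $\Omega$ is the candidate matrix of $\mathrm{SIR}_{\mathrm M}$, restricted to the regular components, of which there are at most $K$. The other components are unrestricted. Let $\delta$ be the Frobenius distance between the orthogonal projections onto two subspaces, and define
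$$R(n,q)=\inf_{\widehat{\mathcal S}}\sup_{\mathcal P(q)}E\,\delta(\widehat{\mathcal S},\mathcal S_{Y|X}).$$
If the mixture is known, the sample version of $\Omega$ is unbiased with variance $O(1/n)$ uniformly in $q$. The second term in (1) is therefore due entirely to not knowing the mixture.

Our first lemma replaces $\Omega$ by integrals against known kernels, so that the regular components need not be identified. It uses the idea of reweighting to an elliptical law (Cook and Nachtsheim, 1994). Put $s_0=1/(2K)$ and $k_a(x)=s_0^{-1}(x-a)\phi_{s_0}(x-a)$.

**Lemma 1.** *There is a fixed finite set $\mathcal A\subset\mathbb R^p$ such that, for every $q$ and every law in $\mathcal P(q)$, we have $|k_a|\le Cf$ for $a\in\mathcal A$, and*
$$\Theta=\Big(\int k_a(x)\,p(y\mid x)\,dx\Big)_{a\in\mathcal A,\ y\le H}$$
*has column space $\mathcal S_{Y|X}$ and $d$th singular value at least $c$.*

*Proof.* Let $\bar p_y=p(y\mid\cdot)*\phi_{s_0}$. The columns of $\Theta$ are the gradients $\nabla\bar p_y(a)$. These gradients lie in every dimension reduction subspace, and they are bounded and Lipschitz in $a$ with constant $C$.

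Differentiating $\int p(y\mid x)N_i(x)\,dx$ in $\mu_i$ shows that column $(i,y)$ of $\Omega$ is $\pi_iE\nabla\bar p_y(V_i)$, where $V_i\sim N(\mu_i,\Sigma_i-s_0I)$. By (C3), $\beta$ therefore spans $\mathcal S_{Y|X}$. Moreover, each unit vector $b\in\mathcal S_{Y|X}$ satisfies $|Eb^{\mathsf T}\nabla\bar p_y(V_i)|\ge c_1$ for some regular $i$ and some $y$, where $c_1=(K^3H)^{-1/2}$. The $V_i$ are uniformly tight, so $|b^{\mathsf T}\nabla\bar p_y|\ge c_1/2$ somewhere in a fixed ball. It is then at least $c_1/4$ at some point of a sufficiently fine fixed net $\mathcal A$ of that ball.

Finally, $|k_a(x)|\le C(1+|x|)e^{-K|x-a|^2}$, whereas $f(x)\ge c\,e^{-K|x-\mu_i|^2/2}$ for any regular $i$. ∎

By Wedin's perturbation theorem, the span $\widehat{\mathcal S}$ of the $d$ leading left singular vectors of any estimator $\widehat\Theta$ satisfies
$$\delta(\widehat{\mathcal S},\mathcal S_{Y|X})\le C\|\widehat\Theta-\Theta\|_F.\tag{2}$$

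## 3. Estimation under an unknown mixture

The components in (C1) may be arbitrarily thin or remote, so the densities have no finite net. We build a list of candidates from the data instead, using the sample compression idea of Ashtiani et al. (2020).

**Lemma 2.** *Let $n>p$ and $q\le n$. From $n$ observations of $X$ under (C1), one can construct a set $\mathcal F$ of positive densities such that*
$$\log|\mathcal F|\le Cq\log n,\qquad E\min_{u\in\mathcal F}\|f-u\|_1\le Cq/n .$$

*Proof.* Consider the normal laws whose mean has norm at most $n^2$ and whose covariance eigenvalues lie in $[(4pn^2)^{-1},n^2]$. They have a $1/n$-net in $L_1$ of size $n^C$. Each ordered $(p+1)$-tuple of distinct observations defines an affine map sending $(0,e_1,\dots,e_p)$ to that tuple. Let $\mathcal F$ consist of all mixtures of $q$ images of net elements under these maps, with weights that are multiples of $1/n$. This gives the bound on $|\mathcal F|$.

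Suppose that component $i$ generates $n_i\ge p+1$ observations, the first of which are $\mu_i+\Sigma_i^{1/2}Z_j$ for $0\le j\le p$. Its preimage under the corresponding map is $N(-V^{-1}Z_0,V^{-1}V^{-\mathsf T})$, where $V=(Z_1-Z_0,\dots,Z_p-Z_0)$. The matrix $V$ is a standard Gaussian matrix times a fixed invertible matrix, so $\mathrm{prob}(\|V^{-1}\|>n)\le C/n$. Also $\mathrm{prob}(\max_j|Z_j|>n)\le C/n$. Hence this component is approximated with expected $L_1$ error at most $C/n$.

The remaining components have expected total weight at most
$$\sum_i\pi_i(p+1)E(n_i+1)^{-1}\le(p+1)q/n.$$
Rounding the weights costs at most $2q/n$. ∎

Write $\mathrm{hel}^2(f,u)=\int(\sqrt f-\sqrt u)^2$, which is at most $\|f-u\|_1$. We use the following theorem on selection by robust tests (Birgé, 2006). For any finite set $\mathcal F$ of densities, $n$ observations from any density $f$ yield an estimator $\hat f\in\mathcal F$ with
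$$E\,\mathrm{hel}^2(f,\hat f)\le C\Big\{\min_{u\in\mathcal F}\mathrm{hel}^2(f,u)+\frac{\log(2|\mathcal F|)}n\Big\}.\tag{3}$$

Weighting by $1/\hat f$ can leave a bias of order $\mathrm{hel}(f,\hat f)$. The next lemma reduces it to the square, a gain of the type established by Gu et al. (2026) and Gu (2026). Our proof combines augmented weighting (Robins, Rotnitzky and Zhao, 1994) with defensive forecasting (Vovk, Takemura and Shafer, 2005).

**Lemma 3.** *Let $(X_t,D_t)$, $t\le n$, be i.i.d., where $X_t$ has a positive density $f$ and $D_t\in\{0,1\}$ has conditional mean $g(X_t)$. Let $k$ be a known function with $|k|\le f$. Given a finite set $\mathcal F$ of positive densities and a fixed $\hat f\in\mathcal F$, there is an estimator of $\theta=\int kg$ such that*
$$E|\hat\theta-\theta|\le C\Big\{n^{-1/2}+\frac{\log(2|\mathcal F|)}n+\min_{u\in\mathcal F}\|f-u\|_1+\mathrm{hel}^2(f,\hat f)\Big\}.$$

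*Proof.* Put $\bar u=\max(u,|k|)$ and $w_u=k/\bar u\in[-1,1]$. The value $\bar u$ lies between $u$ and $f$, and $|w_u-k/f|\le|f-\bar u|/\max(f,\bar u)$. Therefore
$$\int|w_uf-k|\le\|f-u\|_1,\qquad\int(w_u-k/f)^2f\le4\,\mathrm{hel}^2(f,u).\tag{4}$$
Let $e_u=(w_u-w_{\hat f})/4$. Starting from $Z_0^\pm(u)=1$, define recursively
$$g_t(x)=I\Big[\sum_{u\in\mathcal F} e_u(x)\{Z_{t-1}^+(u)-Z_{t-1}^-(u)\}>0\Big],$$
$$Z_t^\pm(u)=Z_{t-1}^\pm(u)\big[1\pm e_u(X_t)\{D_t-g_t(X_t)\}\big].$$
By the choice of $g_t$, the sum $\sum_u\{Z_t^+(u)+Z_t^-(u)\}$ never increases. Hence $Z_n^\pm(u)\le2|\mathcal F|$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every $u\in\mathcal F$ satisfies
$$\Big|\sum_te_u(X_t)\{D_t-g_t(X_t)\}\Big|\le\log(2|\mathcal F|)+\sum_te_u^2(X_t).\tag{5}$$

Now put
$$\hat\theta(w)=\frac1n\sum_t\Big[\int kg_t+w(X_t)\{D_t-g_t(X_t)\}\Big],\qquad\hat\theta=\hat\theta(w_{\hat f}),$$
and let $u$ minimize $\|f-u\|_1$. The summands of $\hat\theta(w_u)$ are bounded by $2$. Given the past, the $t$th has mean $\theta+\int(w_uf-k)(g-g_t)$. Thus $E|\hat\theta(w_u)-\theta|\le2n^{-1/2}+\|f-u\|_1$. By (5),
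$$E|\hat\theta-\hat\theta(w_u)|\le4n^{-1}\log(2|\mathcal F|)+4Ee_u^2(X_1),$$
and (4) bounds the last term. ∎

**Theorem 1.** *For every $d\geq1$ and every $q$, $\ R(n,q)\le C\min\{1,\ n^{-1/2}+q\log n/n\}$.*

*Proof.* The loss is bounded, so we may assume that $n$ is large and $q\log n\le n$. Split the sample into three parts of size $\lfloor n/3\rfloor$. Apply Lemma 2 to the first part and (3) to the second. On the third, estimate each entry of $\Theta$ by Lemma 3, with $D=I(Y=y)$ and $k$ a coordinate of $k_a/C$. The result follows from (2). ∎

## 4. A lower bound from hidden thin clusters

Write $x=(z,v)\in\mathbb R^d\times\mathbb R$. The other $p-d-1$ coordinates are independent standard normal variables throughout this section, and we omit them.

Let $g_{\max}\ge1$ be an absolute constant that is fixed below. Put $\alpha=\{2d(d+1)g_{\max}\}^{-1}$ and $K_0=4/\alpha$. A function $g$ with $|g|\le g_{\max}$ defines the link
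$$p_g(y\mid x)=\frac1{d+1}+\alpha\sin z_y\quad(y<d),\qquad p_g(d\mid x)=\frac1{d+1}+\alpha g(x),$$
with the remaining probability assigned to $y=d+1$. These $d+1$ probabilities are all at least $1/(2d+2)$.

For $0\le\kappa\le1$, the choice $g=\sin(z_d+\kappa v)$ has central subspace
$$\mathcal S_\kappa=\mathrm{span}(e_1,\dots,e_{d-1},e_d+\kappa e_{d+1}),\qquad\delta(\mathcal S_\kappa,\mathcal S_0)\ge\kappa .$$
With this link, let $P_\kappa$ be the joint law when $X$ is standard normal. Let $Q_*$ be the joint law when $X$ has density $\phi(z)\psi(v)$, where $\psi=(1-\kappa)\phi+\kappa\phi_{3/2}$. We identify laws with their densities.

Our aim is a random law $Q$ with central subspace $\mathcal S_0$ whose samples resemble those of $Q_*$. As in Robins et al. (2009), two nuisance functions are perturbed in a correlated way. Thin normal components with hidden directions were used for computational lower bounds by Diakonikolas, Kane and Stewart (2017).

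We first express the rotation of the link as a convolution. For $0<\kappa\le1/8$, put $c_\kappa=\int\psi(v)\cos(\kappa v)\,dv=1-O(\kappa^2)$ and
$$\begin{aligned}B(z_d,m)={}&e^{3\kappa^2/8}\sin(z_d+\tfrac32\kappa m)-c_\kappa\sin z_d\\&+\frac{1-\kappa}{\kappa}\,\frac{\phi_{1/2}(m)}{\phi(m)}\big\{e^{\kappa^2/2}\sin(z_d+2\kappa m)-c_\kappa\sin z_d\big\}.\end{aligned}$$
The expression in braces and its first derivatives are $O\{\kappa(1+|m|)\}$. Hence $B$ is bounded and Lipschitz with absolute constants.

If $m\sim N(0,\tau-\frac12)$ and $v\mid m\sim N(m,\frac12)$, then $m\mid v\sim N(bv,b/2)$ with $b=1-1/(2\tau)$. Taking $\tau=3/2$ and $\tau=1$ gives
$$\kappa\int\phi(m)\phi_{1/2}(v-m)B(z_d,m)\,dm=\psi(v)\{\sin(z_d+\kappa v)-c_\kappa\sin z_d\}.\tag{6}$$
Integrating over $v$ shows that $\int\phi(m)B(z_d,m)\,dm=0$.

Next we describe a single cluster. Fix $0<\sigma\le1/2$ and put $r=(1-\sigma^2)^{1/2}$. A *mark* is a tuple $\omega=(u,t,m,\varepsilon)$. Under the law $\nu$ its entries are independent: $u$ is uniform on the unit sphere of $\mathbb R^d$, both $t$ and $m$ have density $\lambda(t)=e^{-|t|}/2$, and $\varepsilon$ is a uniform sign.

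Let $N_\omega$ be the normal density under which $u^{\mathsf T}z\sim N(rt,\sigma^2)$, $v\sim N(m,\frac12)$, and the part of $z$ orthogonal to $u$ is standard normal, all independently. Define
$$\pi_\omega=(1+\varepsilon)\sigma\frac{\phi(t)\phi(m)}{\lambda(t)\lambda(m)}\le4\sigma,\qquad s_\omega=\frac{t-ru^{\mathsf T}z}{\sigma},\qquad A_\omega=e^{-s_\omega^2/4}.$$
The mark perturbs the density by $b_\omega=\pi_\omega(N_\omega-\phi)$, and it perturbs the link through $a_\omega=\varepsilon B(z_d,m)A_\omega$. The symmetry $\phi(t)\phi_{\sigma^2}(y-rt)=\phi(y)\phi_{\sigma^2}(t-ry)$ yields
$$\pi_\omega N_\omega(x)=(1+\varepsilon)\,\phi(z)\,\frac{\phi(s_\omega)}{\lambda(t)}\,\frac{\phi(m)\phi_{1/2}(v-m)}{\lambda(m)}.\tag{7}$$
Let $\Lambda(x)=e^{-0.3|x|^2}$. We have $|t|\le|z|+|s_\omega|$, and the last fraction in (7) is at most $Ce^{-v^2/3+2|v|/3}$. Consequently, for all $x$,
$$\pi_\omega N_\omega\le C\Lambda A_\omega,\qquad|b_\omega|\le C\Lambda(A_\omega+\sigma),\qquad|a_\omega|\le CA_\omega,\qquad E_\nu A_\omega\le2\sigma.\tag{8}$$

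To reach $q\asymp n/\log n$, we must keep the large-scale fluctuations of the clusters below the sampling noise. We do this by stratifying the marks. Partition the space of marks into $J$ cells of equal $\nu$-probability, each being the product of a set of values of $(u,t)$, a set of values of $m$, and one sign. The partition is required to be a product of partitions of these three factors. The coarsest choice has $J=2$.

Let $M$ be a multiple of $J$ and set $\kappa=M\sigma$. Draw independent marks $\omega_1,\dots,\omega_M$, with $M/J$ of them from $\nu$ conditioned on each cell. The law of each mark is at most $J\nu$, and the average of these laws is $\nu$. Writing $j$ for $\omega_j$ in subscripts, put
$$f=\phi+\sum_jb_j,\qquad S=\sum_jA_j,\qquad U=\sum_ja_j,\qquad g=c_\kappa\sin z_d+\frac{Ue^{-S}}{\zeta},$$
where
$$\zeta(z)=\frac1\kappa\sum_jE\Big\{\frac{\phi(s_j)}{\lambda(t_j)}A_je^{-S}\Big\}.$$
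Independence, Jensen's inequality and (8) give $\zeta\ge e^{-1-2\kappa}\int\phi(s)e^{-s^2/4}\,ds$. Since $|U|\le CS$, the function $g$ is bounded by an absolute constant, and we take $g_{\max}\geq1$ to be such a constant. The random law is $Q=fp_g$.

**Lemma 4.** *There is a constant $\kappa_0\in(0,1/8]$ such that the following holds for $\kappa\le\kappa_0$. We have $P_\kappa\in\mathcal P(1)$ and $Q_*\in\mathcal P(2)$. Every realization of $Q$ belongs to $\mathcal P(M+1)$ and has central subspace $\mathcal S_0$. Moreover, $|EQ-Q_*|\le CJ\sigma\Lambda$.*

*Proof.* In each of these laws, $N(0,I)$ is a component of weight at least $1/2$. The link of $Q$ depends only on $z$.

After division by its weight, the block of $\Omega$ for $N(0,I)$ has columns $\alpha e^{-1/2}e_y$ for $y<d$. Its $d$th column is $\alpha\{e^{-1/2}e_d+O(\kappa)\}$; for $Q$ this uses $\int|z|A_j\phi\le C\sigma$. For small $\kappa_0$, the $d$th singular value of $\Omega$ is therefore at least $0.3\alpha>1/K$. This proves the membership claims.

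By (7), $Ef=\phi(z)\psi(v)$. It remains to evaluate $\sum_jE(fa_je^{-S})$. Match the indices in pairs $\{j,j^*\}$ whose cells differ only in the sign, and write $f=(f-b_j-b_{j^*})+b_{j^*}+b_j$.

The contributions of the first part cancel between $j$ and $j^*$, because exchanging their values of $(u,t,m)$ preserves $S$ and turns $a_j$ into $-a_{j^*}$. By (8) and independence, the second part contributes at most $CJ\sigma\kappa\Lambda$ in total.

For the third part, note that $m_j$ is independent of $(u_j,t_j,S)$. Also, the law of $(u_j,t_j,S)$ depends only on the $(u,t)$-factor of the cell of $j$. Summing over $j$ thus averages $m$ against $\lambda$. The term $-\pi_j\phi$ in $b_j$ contributes zero because $\int\phi B\,dm=0$. By (7) and (6), what remains is
$$\zeta(z)\phi(z)\psi(v)\{\sin(z_d+\kappa v)-c_\kappa\sin z_d\}.$$
Hence $E(fg)=\phi(z)\psi(v)\sin(z_d+\kappa v)+O(J\sigma\Lambda)$, as required. ∎

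Lemma 4 compares single observations. To compare samples, we need the overlap of two clusters. Let $\gamma=N(0,5I)$, whose density is proportional to $\Lambda^2/\phi$. For two marks $\omega,\omega'$, put
$$\Gamma=\int(A_\omega+\sigma)(A_{\omega'}+\sigma)\,d\gamma,\qquad L=\{1-(u^{\mathsf T}u')^2+\sigma^2\}^{-1/2}.$$
We have $\int A_\omega\,d\gamma\le C\sigma$. Further, $\int A_\omega A_{\omega'}\,d\gamma$ equals $4\pi\sigma^2$ times a centered bivariate normal density at $(t,t')$, with variances $5r^2+2\sigma^2$ and covariance $5r^2u^{\mathsf T}u'$. Let $E_\nu$ now refer to two independent marks with law $\nu$. As $\lambda$ is bounded, $E_\nu(\Gamma\mid u,u')\le C\sigma^2$. It follows that
$$\Gamma\le C\sigma^2L\le C\sigma,\qquad E_\nu(\Gamma^2\mid u,u')\le C\sigma^4L.\tag{9}$$
For $d\ge2$, the event $L>\ell$ has probability at most $C\ell^{1-d}$. This is where the dimension of the central subspace enters.

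**Lemma 5.** *Let $M\sigma\le\kappa_0$, and let $V_n$ be the total variation distance between $EQ^{\otimes n}$ and $Q_*^{\otimes n}$.*

*(a) If $J=2$, then $V_n\le CMn\sigma^2e^{Cn\sigma}(E_\nu L)^{1/2}+Cn^{1/2}\sigma$.*

*(b) If $d\ge3$, there are $c_0>0$ and partitions with $J\le(\log n)^C$ for large $n$ such that, with $\sigma=c_0\log n/n$, we have $V_n\to0$ uniformly in $M$.*

*Proof.* Reveal the indices, with their marks, one at a time in a uniformly random order. Let $\mathcal G_i$ be the information after $i$ steps, and put $Q_i=E(Q\mid\mathcal G_i)$. Then $Q_i\ge c\phi$ for $y\le d+1$. By Lemma 4, the distance between $Q_0^{\otimes n}$ and $Q_*^{\otimes n}$ is at most $Cn^{1/2}J\sigma$.

Given $\mathcal G_{i-1}$, let $\Delta$ and $\Delta'$ be independent copies of $Q_i-Q_{i-1}$, produced by marks $\omega$ and $\omega'$. Put
$$\rho=\langle\Delta,\Delta'\rangle=\sum_y\int\Delta\Delta'/Q_{i-1}.$$
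The chi-square divergence of $E(Q_i^{\otimes n}\mid\mathcal G_{i-1})$ from $Q_{i-1}^{\otimes n}$ is $E\{(1+\rho)^n\mid\mathcal G_{i-1}\}-1$, by the usual second moment identity (Ingster and Suslina, 2003). Since $\rho$ has conditional mean zero, the triangle inequality and convexity give
$$V_n\le Cn^{1/2}J\sigma+n\sum_{i=1}^M\big\{E\rho^2e^{n|\rho|}\big\}^{1/2}.\tag{10}$$

We now identify $\Delta$. Adding a mark $\omega$ to a configuration, with $\zeta$ held fixed, changes $Q$ by $\Lambda\sum_{l=0}^5w_lF_l(\omega)$. Here
$$F_0=-\pi_\omega\phi/\Lambda,\quad F_1=\pi_\omega N_\omega/\Lambda,\quad F_2=e^{-A_\omega}-1,\quad F_3=a_\omega e^{-A_\omega},$$
$$F_4=b_\omega F_2/\Lambda,\qquad F_5=b_\omega F_3/\Lambda.$$
The coefficients are evaluated at the old configuration. With $\eta=\alpha\{I(y=d)-I(y=d+1)\}e^{-S}/\zeta$, they are
$$w_0=w_1=p_g,\quad w_2=\eta Uf/\Lambda,\quad w_3=\eta f/\Lambda,\quad w_4=\eta U,\quad w_5=\eta .$$
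By (8), $|F_l|\le C(A_\omega+\sigma)$ and $f/\Lambda+|U|\le C(1+S)$. Owing to the factor $e^{-S}$, each $w_l$ is bounded by $C$, and it changes by at most $C(A_\omega+\sigma)$ when $\omega$ is added.

Let $\tilde F_l(\omega)$ be $F_l(\omega)$ minus its mean over the cell of $\omega$. If index $j$ is revealed at step $i$, then $\Delta$ is $\Lambda$ times a combination of the $\tilde F_l(\omega)$. The coefficients are the conditional means of the $w_l$ computed without mark $j$. Replacing them by $W_l=E(w_l\mid\mathcal G_{i-1})$, computed with all marks, costs $O(J\sigma)$. Thus
$$\Delta=\Lambda\sum_lW_l\tilde F_l(\omega)+\Delta_*,\qquad|\Delta_*|\le CJ\sigma\Lambda(A_\omega+J\sigma).\tag{11}$$
Also $|\Delta|\le C\Lambda(A_\omega+J\sigma)$, so $|\rho|\le C(\Gamma+J^2\sigma^2)$. The conditional law of $(\omega,\omega')$ is at most $J^2\nu\otimes\nu$. Part (a) now follows from (9) and (10).

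For (b), put $\tilde G_l=\int\tilde F_l(\omega)\tilde F_l(\omega')\,d\gamma$. Lemma 6 in the Appendix supplies a partition with $J\le(\log n)^C$ and
$$E_\nu\tilde G_l^2\le C\sigma^4/\log^4n .\tag{12}$$
Choose $c_0$ so small that $e^{n|\rho|}\le Cn^{1/4}$. On the event $L\le n^{1/2}$ we have $n|\rho|\le1$ for large $n$. On its complement we use (9) and $E_\nu(L;\,L>n^{1/2})\le Cn^{-1/2}$. This gives
$$E\rho^2e^{n|\rho|}\le eE\rho^2+CJ^6\sigma^4n^{-1/4}.\tag{13}$$

Let $(\xi,\chi)$ be a pair of random elements of a Hilbert space, with an independent copy $(\xi',\chi')$. The Cauchy–Schwarz inequality for their second moment operators gives
$$E\langle\xi,\chi'\rangle^2\le\{E\langle\xi,\xi'\rangle^2\,E\langle\chi,\chi'\rangle^2\}^{1/2}.$$
To bound $E\rho^2$, it thus suffices to treat the seven summands of (11) separately. The remainder contributes at most $CJ^8\sigma^6$. Given $\mathcal G_{i-1}$, summand $l$ contributes
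$$\iint\big[E\{\tilde F_l(\omega,x)\tilde F_l(\omega,x')\mid\mathcal G_{i-1}\}\big]^2\,\mu_l(dx)\,\mu_l(dx'),\qquad\mu_l(dx)=\sum_y\frac{\Lambda^2W_l^2}{Q_{i-1}}\,dx.$$
The integrand is nonnegative and $\mu_l\le C\gamma$. The contribution is therefore at most $CE(\tilde G_l^2\mid\mathcal G_{i-1})$, which no longer involves the values of the revealed marks.

Finally, average over the random order. The indices of the two copies coincide with probability $1/(M-i+1)$, and otherwise they form a uniformly chosen pair of distinct indices. So $(\omega,\omega')$ has density at most $2+J/(M-i+1)$ with respect to $\nu\otimes\nu$. By (12), (13) and $J\le M$, the second term of (10) is at most
$$\frac{Cn\sigma^2}{\log^2n}\sum_{i=1}^M\Big(2+\frac Ji\Big)^{1/2}\le\frac{CMn\sigma^2}{\log^2n}\le\frac C{\log n}.$$
The first term of (10) also tends to zero. ∎

**Theorem 2.** *For every $d\ge1$, $R(n,q)\ge cn^{-1/2}$. In addition:*

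*(i) if $d\ge3$, then $R(n,q)\ge c\min\{1,\ q\log n/n\}$ for all $q$;*

*(ii) if $d=2$, $0<\epsilon<1$ and $q\le n^{1-\epsilon}$, then $R(n,q)\ge c_\epsilon\,q\log n/n$, where $c_\epsilon>0$ also depends on $\epsilon$;*

*(iii) if $d=1$, then $R(n,q)\ge c\min\{1,\ (q/n^2)^{1/3}\}$ for all $q$.*

*Proof.* The chi-square divergence of $P_\kappa$ from $P_0$ is at most $C\kappa^2$. The two-point bound with $\kappa=cn^{-1/2}$ proves the first claim. For the others we may then assume that $n$ is large, that $q\ge n^{1/2}/\log n$ in (i) and (ii), and that $q\ge n^{1/2}$ in (iii).

By Lemma 4 and Le Cam's inequality,
$$R(n,q)\ge M\sigma(1-V_n)/2\qquad\text{whenever }M\le q-1\text{ and }M\sigma\le\kappa_0 .$$

For (i), use Lemma 5(b), with $M$ the largest multiple of $J$ not exceeding $\min(q-1,\kappa_0/\sigma)$.

For (ii), use Lemma 5(a), with $M$ the largest even integer below $q$ and $\sigma=c_0\epsilon\log n/n$. Here $E_\nu L\le C\log(1/\sigma)$, so $V_n\to0$ if $c_0$ is small.

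For (iii), monotonicity in $q$ lets us assume $q\le n^2$. Take the same $M$ and $\sigma=c_0(Mn)^{-2/3}$. Then $n\sigma\le2c_0$ and $L=1/\sigma$. Lemma 5(a) gives $V_n\le Cc_0^{3/2}+o(1)$, which is below $1/2$ for small $c_0$. ∎

Theorems 1 and 2 prove (1). Since $R$ is monotone in $q$, they also show that for every $d\ge2$,
$$R(n,q_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad q_n=O(n^{1/2}/\log n).$$

## 5. Clusters with bounded eccentricity

Let $R^\circ(n,q)$ be the minimax risk when, in addition to (C1)–(C3), every $\Sigma_i$ has condition number at most $K^2$. This covers covariance matrices that are equal up to scale, the normal case of the restriction in Guan, Xie and Zhu (2017). The following proof uses the polynomial method developed for unseen species (Valiant and Valiant, 2011; Wu and Yang, 2019), which Zeng et al. (2024) applied to discrete confounders.

**Theorem 3.** *For every $d\ge1$,*
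$$R^\circ(n,q)\ge c\min\{1,\ q/(n\log n)\}.$$
*Moreover, $R^\circ(n,q_n)\to0$ if and only if $q_n=o(n\log n)$.*

*Proof.* We begin with the lower bound. The comparison of $P_0$ with $P_\kappa$ gives $R^\circ\ge cn^{-1/2}$, so let $n$ be large and $q\ge n^{1/2}$.

Put $\ell=\lceil4\log n\rceil$ and $\mathcal I=[1/(12\ell),\ell/12]$, and let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. By its extremal property, every polynomial $P$ of degree at most $\ell$ satisfies
$$|P(0)|\le T_\ell\{1+2/(\ell^2-1)\}\sup_{\mathcal I}|P|\le C\sup_{\mathcal I}|P|.$$
The Hahn–Banach theorem gives a signed measure $\mu$ on $\mathcal I$, of total variation at most $C$, with $\int P\,d\mu=P(0)$ for all such $P$.

For $j\ge1$, let $h_j(s)=e^{-s}s^{j-1}/j!$. For $i\geq1$, the absolute Taylor coefficients of degree $i$ of the $h_j$ sum over $j$ to at most $2^i/i!$. Hence
$$\sum_{j\ge1}\Big|\int h_j\,d\mu-I(j=1)\Big|\le C\sum_{i>\ell}\frac{(\ell/6)^i}{i!}\le Cn^{-2}.\tag{14}$$

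Let $\kappa=c_0\min\{1,q/(n\log n)\}$, and let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\mu\otimes(P_\kappa-P_0)$. Under the first hypothesis, start from $P_0$. Add an atom of mass $s/(2n)$ at $(x,y)$ for each point $(s,x,y)$ of a Poisson process with intensity $2ns^{-1}\xi_+$. Under the second hypothesis, use $P_\kappa$ and $\xi_-$ instead. The expected number of atoms is at most $C\kappa n\log n$, and their expected total mass is at most $C\kappa$. For small $c_0$, with probability at least $0.98$ there are at most $q-1$ atoms, of total mass at most one.

Draw a Poisson sample whose intensity is $2n$ times this random measure. The points of multiplicity $j=1,2,\dots$ form independent Poisson processes. Their intensities under the two hypotheses differ by
$$2n\Big\{\int h_j\,d\mu-I(j=1)\Big\}(P_\kappa-P_0).$$
By (14), the laws of the two samples are within $C/n$ in total variation.

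To return to the model, replace each atom $(x,y)$ by a component $N(x,\tau^2I)$ of the same mass. Reset the link to the point mass at $y$ on the ball of radius $\tau^{1/2}$ about $\beta^{\mathsf T}x$, where $\beta$ spans the central subspace of the hypothesis. Overlaps are resolved arbitrarily. On the event above and for small $\tau$, the normalized law satisfies (C1)–(C3). Indeed, $N(0,I)$ keeps weight at least $1/2$, and its link changes on a set of vanishing probability.

Fix $n$ and let $\tau\to0$. With probability tending to one, the new sample is the old one with independent $N(0,\tau^2I)$ noise added to the points that came from atoms. For $j\ge2$ this is the same randomization under both hypotheses. For $j=1$ it changes an absolutely continuous intensity by $o(1)$ in $L_1$. So the two laws remain within $C/n$ for small $\tau$.

With probability $1-o(1)$ the sample has at least $n$ points. Choosing $n$ of them at random gives an i.i.d. sample from the normalized law. After conditioning both priors on the event above, the total variation distance is at most $0.04+o(1)$. Le Cam's inequality gives $R^\circ(n,q)\ge c\kappa$.

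Conversely, suppose that $q=o(n\log n)$. By (2), it suffices to estimate an entry $\theta=\int kg$ of $\Theta$ with error at most $\epsilon+o(1)$, for each fixed $\epsilon>0$. Here $g=E(D\mid X)$ with $D$ binary, and $k$ is bounded and Lipschitz with $|k|\le Cf$.

Take a cube outside which $\int|k|\le\epsilon$. Divide it into $M$ equal cubes $\mathcal C_j$ of side $h$, where $\max(q,n)\ll M\ll n\log n$. Let $k_j=\int_{\mathcal C_j}k$ and $g_j=E(D\mid X\in\mathcal C_j)$, and let $f_j$ be the average of $f$ over $\mathcal C_j$. Then
$$\Big|\theta-\sum_jk_jg_j\Big|\le\epsilon+o(1)+C\sum_j\min\Big\{h^p,\int_{\mathcal C_j}|f-f_j|\Big\}.\tag{15}$$

Let $b\to\infty$ so slowly that $qb^{2p}/M\to0$. Consider first a component whose smallest standard deviation is at least $bh$. By the Poincaré inequality, it contributes at most $C\pi_i/b$ to $\sum_j\int_{\mathcal C_j}|f-f_j|$. Any other component has all its standard deviations below $Kbh$, so it has mass at most $C\pi_i/b^2$ at distance more than $b^2h$ from its mean. The cubes within that distance of such a mean have total volume at most $Cqb^{2p}h^p=o(1)$. The last sum in (15) therefore tends to zero.

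It remains to estimate $\sum_jk_jg_j$, although most cubes are empty. Now put $\ell=\lfloor(\log n)/8\rfloor$ and
$$P(s)=\frac{1-T_\ell(1-2s/\ell)}{2\ell s}=\sum_{i\ge0}\frac{u_is^i}{i!}.$$
Then $u_0=1$, and $u_i=0$ for $i\ge\ell$. Cauchy's estimate on $|s|=\ell$ gives $|u_i|\le7^\ell\le n^{1/4}$. We have $|T_\ell(1-2y)|\le1$ for $0\le y\le1$, and $|T_\ell(1-2y)|\le e^{2\ell\sqrt{y-1}}\le e^{\ell y}$ for $y\ge1$. Hence $|e^{-s}P(s)|\le1/(\ell s)$ for all $s>0$.

Use a Poisson number of observations with mean $n/2$; this number exceeds $n$ with vanishing probability. Let $n_j$ be the count in $\mathcal C_j$ and $s_j=En_j$. Let $\bar D_j$ be the average response in $\mathcal C_j$, taken to be zero if $n_j=0$. The variables $\hat g_j=(1-u_{n_j})\bar D_j$ are independent, with means $g_j\{1-e^{-s_j}P(s_j)\}$.

Since $|k_j|\le Cs_j/n$, the bias of $\sum_jk_j\hat g_j$ is at most $CM/(n\ell)\to0$. Its variance is at most $Cn^{1/2}\sum_jk_j^2\le Cn^{1/2}h^p\to0$. ∎

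## 6. Discussion

Luo and Guo (2023) develop their theory for fixed $q$, and our results do not contradict it. They show how far its guarantees can be extended uniformly over links. For $d\ge2$, the parametric rate can be kept up to $q\asymp n^{1/2}/\log n$ and no further. For $d\ge3$, the endpoint $q=n$ allows consistent estimation if the clusters have bounded eccentricity, but not if their shapes are free.

Some cases remain open. For $d=1$, Theorems 1 and 3 determine the rate only up to a factor $\log^2n$, and Theorems 1 and 2 place the threshold for $n^{1/2}$-consistency between $n^{1/2}/\log n$ and $n^{1/2}$. For $d=2$, we have not determined the exact rate when $q$ is within a subpolynomial factor of $n$. Under bounded eccentricity, the threshold for consistency is exact, but the rate is known only up to a factor $\log^2n$.

There are three further limitations. The dimension $p$ is fixed. The estimator of Section 3 uses $n^{O(q)}$ candidate densities, so it is not a practical algorithm. Finally, the links in our lower bounds oscillate on a scale that shrinks with $n$, so the bounds do not apply to methods that assume a uniformly smooth link.

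## Appendix: choice of the strata

**Lemma 6.** *Let $d\ge3$ and $\sigma=c_0\log n/n$. For large $n$ there is a partition of the marks as in Section 4, with $J\le(\log n)^C$, for which (12) holds uniformly in $0<\kappa\le\kappa_0$.*

*Proof.* Put $G_l=\int F_l(\omega)F_l(\omega')\,d\gamma$, so that $|G_l|\le C\Gamma$. The function $\tilde G_l$ is the orthogonal projection of $G_l$ in $L_2(\nu\otimes\nu)$ that removes the cell means in both arguments. Therefore
$$E_\nu\tilde G_l^2\le E_\nu(G_l-G^\flat)^2\tag{A.1}$$
for any $G^\flat(\omega,\omega')$ that depends on $\omega$ only through its cell.

Let $T=\log^5n$. Let $\mathcal E_T$ be the set of pairs of marks for which $|t|,|m|,|t'|,|m'|\le\log T$ and the angle between $u$ and $u'$ has sine at least $1/T$. We claim that, on $\mathcal E_{3T}$, the function $G_l$ is locally Lipschitz in $(u,t,m)$ with constant $\sigma^2T^C$.

This is clear for $l=0$, because $G_0$ is a constant multiple of $\pi_\omega\pi_{\omega'}$. For $l\ge1$, use (7) to write $F_l(\omega,x)=\bar F_l(s_\omega,x,t,m,\varepsilon)$. For fixed $s$ and $|t|\le\log(3T)$, both the size of $\bar F_l$ and its Lipschitz constant in $(x,t,m)$ are at most $CTe^{-s^2/4}$.

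Let $V=(u,u')$. Under $\gamma$, the vector $y=V^{\mathsf T}z$ has the density $n_V$ of $N(0,5V^{\mathsf T}V)$. Given $y$, the point $x$ is distributed as
$$X_y=\big(V(V^{\mathsf T}V)^{-1}y+\{I-V(V^{\mathsf T}V)^{-1}V^{\mathsf T}\}Z,\ Z_0\big),\qquad(Z,Z_0)\sim\gamma .$$
Substituting $y=(t-\sigma s,\ t'-\sigma s')/r$ gives
$$G_l=\frac{\sigma^2}{r^2}\iint n_V(y)\,E\big\{\bar F_l(s,X_y,t,m,\varepsilon)\,\bar F_l(s',X_y,t',m',\varepsilon')\big\}\,ds\,ds'.\tag{A.2}$$
On $\mathcal E_{3T}$ we have $\|(V^{\mathsf T}V)^{-1}\|\le CT^2$. Thus $n_V(y)$, and the derivatives of $n_V(y)$ and $X_y$ in $(u,t)$, are bounded by $T^C(1+|s|+|s'|+|Z|)^2$. The claim follows from (A.2).

Let $N=\lceil T^{C'}\rceil$ for a large constant $C'$. Divide the ranges of $t$ and of $m$ into $N$ intervals of equal probability. The sphere in $\mathbb R^d$ can be divided into $N^{d-1}$ sets of equal area and diameter at most $C/N$ (Leopardi, 2009). Together with the sign, this gives $J=2N^{d+1}$ cells. An interval that meets $[-\log T,\log T]$ has length at most $CT/N$.

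Let $\bar\omega$ be a fixed representative of the cell of $\omega$, and take
$$G^\flat(\omega,\omega')=G_l(\bar\omega,\omega')\,I\{(\bar\omega,\omega')\in\mathcal E_T\}.$$
If the indicator is one, the shortest path from $(\bar\omega,\omega')$ to $(\omega,\omega')$ stays in $\mathcal E_{3T}$. Then $|G_l-G^\flat|\le\sigma^2/T$ for large $C'$. If the indicator is zero, then $(\omega,\omega')\notin\mathcal E_{T/3}$. By (9) and the exponential tails of $\lambda$,
$$E_\nu(\Gamma^2;\,\mathcal E_{T/3}^c)\le C\sigma^4\big\{T^{-1}E_\nu L^2+E_\nu(L;\,L>T/4)\big\}\le\frac{C\sigma^4\log n}{T}.$$
The last step uses $L\le1/\sigma$ and the tail bound $C\ell^{-2}$ for $L$. Inserting both estimates in (A.1) proves (12). ∎
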